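\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\newcommand{\ii}{\mathtt{i}}
\newcommand{\g}{\mathfrak g}
\newcommand{\kk}{\mathfrak k}
\newcommand{\tor}{\mathfrak t}
\newcommand{\qU}{\mathfrak U}
\newcommand{\Hil}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\sa}{\mathrm{sa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A converse to high-dimensional limit theorems]{On a converse to the high-dimensional limit theorems for the unitary, orthogonal and symplectic groups}
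\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Brownian motions on the unitary, orthogonal and symplectic groups converge block-wise to the same quantum L\'evy process on the dual group $U\langle n\rangle$. We show that, up to direct sums and to negligible subspaces and tensor factors, no other compact connected matrix groups carry processes with this limit. This comes from a deterministic converse to asymptotic freeness. If irreducible Lie algebras of skew-Hermitian matrices contain asymptotically free pairs with bounded non-scalar limits, then these pairs are asymptotically carried, up to scalars, by one ideal $\mathfrak{su}(d)$, $\mathfrak{so}(d)$ or $\mathfrak{sp}(d/2)$ acting through its defining representation. The same holds in irreducible compact connected groups when each limit spectrum lies in an open half-circle, and it fails for closed half-circles.
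\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}
Quantum probability describes a family of variables by the values of a state on the algebra that they generate. Matrices of different sizes can thus be compared through their normalized traces, and the size can be sent to infinity. Much is forgotten in such a limit. Since Voiculescu's work \cite{Voiculescu91}, many unrelated models have been found to lead to the same object, a free family, and one may ask what this object still remembers of the model.

Brownian motions are a good example. Biane \cite{Biane97} obtained the free unitary Brownian motion as the limit of the Brownian motion on $U(m)$, and L\'evy \cite{Levy} found the same limit for the orthogonal and symplectic groups. Ulrich \cite{Ulrich15} cut the Brownian motion on $U(nm)$ into $n^2$ blocks and obtained in the limit a quantum L\'evy process on the unitary dual group $U\langle n\rangle$ of \cite{Voiculescu87}; see also \cite{CU}. He then showed in \cite{Ulrich22} that $O(nm)$ and $Sp(nm)$ give this process too, and concluded that it must occupy a special place.

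We answer here the opposite question: which other compact connected groups, in which representations, lead to this process? Theorem \ref{thm:process} shows that there are essentially none. If any process with values in such groups converges to it, then on almost all of the space each irreducible component has a tensor factor on which the group acts as $SU(d)$, $SO(d)$ or $Sp(d/2)$, and the process is asymptotically carried by this factor. Nothing is assumed about the covariance, the invariance, the continuity or the increments of the approximating processes.

The reason is deterministic, and two matrices are enough. Theorem \ref{thm:algebra} says that an asymptotically free pair with bounded non-scalar limits, in irreducible Lie algebras of skew-Hermitian matrices, forces such a factor. In particular, if these Lie algebras are simple, they are eventually the full special unitary, orthogonal or symplectic Lie algebra of the space. Theorem \ref{thm:group} says the same of a pair of unitaries in irreducible compact connected groups, provided that each limit spectrum lies in an open half-circle. So the three series of Dyson's classification \cite{Dyson} can be recovered from freeness, with no assumption of symmetry. Some restriction on the spectra is needed in the group case, because Haar unitaries remain asymptotically free in many other representations \cite{CGLM,BC}. We will see that closed half-circles are already too large.

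The closest results that we know are of two kinds. Collins and Gaudreau Lamarre \cite{CGL} gave conditions under which a family of elementary tensors can be free; this is akin to our reduction to one simple ideal. There are also criteria to recognize the classical groups, such as Larsen's alternative \cite{Katz04} and the theorems of Kostant and Gabber in \cite[Chapter 1]{Katz90}. They require the exact value of a Haar integral, or exact information on the eigenvalues of an element. Here we only know the limits of normalized moments, so that no eigenvalue is known exactly and a small proportion of them is not known at all.

The proof has three parts. First, the closed Lie algebra generated by a free pair contains elements of square zero, and from them we build many elements whose pairwise products vanish. The passage from brackets to triple products used there is familiar from the theory of inner ideals \cite{Benkart}. Second, a fourth moment inequality for weights shows that in large rank only the defining representations contain such elements, even approximately. This is in the spirit of the theorem of Friedgut, Kalai and Naor \cite{FKN} on almost linear Boolean functions. Third, we pass from groups to Lie algebras by constructing approximate logarithms, with estimates that depend neither on the group nor on the representation.

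\section{Compact groups and quantum probability}
\subsection{Convergence in moments}
We write $\tr$ for the normalized trace on a finite-dimensional Hilbert space $\Hil$, and $\|A\|_p=(\tr|A|^p)^{1/p}$ for $p<\infty$. Limits are taken in a von Neumann algebra with a faithful normal tracial state $\tau$. A sequence of tuples of matrices \emph{converges in moments} if the trace of every $*$-polynomial converges. For random matrices, $\tr$ is replaced by $\E\tr$. The operator norms of the matrices need not be bounded.

By H\"older's inequality, a sequence which is bounded in every $L^p$ and tends to $0$ in $L^2$ tends to $0$ in every $L^p$. Adding such a sequence does not change limit moments. The letters $C$ and $C_p$ denote constants which may change from line to line, but never depend on the Lie algebra or on the representation.

\subsection{The quantum L\'evy process}\label{sec:process}
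Let $\mathfrak X_t$ be a Hermitian $n\times n$ matrix whose entries on and above the diagonal are free standard Brownian motions, semicircular on the diagonal and circular above it. The process of \cite{Ulrich15,Ulrich22} is given by the entries of the unitary solution of
$$d\qU_t=\ii\,\qU_t\,d\mathfrak X_t-\frac n2\,\qU_t\,dt,\qquad \qU_0=1.$$
Processes $U_m(t)\in U(nm)$ converge \emph{block-wise} to $\qU$ if their $m\times m$ blocks, at any finite set of times, converge in moments to the entries of $\qU$. The matrices $U_m(t)$ then converge in moments to the $\qU_t$, for the trace $\tr\otimes\tau$.

For this trace, $\mathfrak X_t/\sqrt n$ is a free Brownian motion, so $\qU$ is a free unitary Brownian motion run at speed $n$. We need only the following facts from \cite{Biane97,Biane97b}. The increments $\qU_s^{-1}\qU_t$ over disjoint intervals are free. For $s<t$ their laws have no atom, and their spectra shrink to $\{1\}$ when $t-s\to0$.

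\subsection{Irreducible Lie algebras}\label{sec:lie}
We refer to \cite{Bourbaki} for the structure theory. Let $\g\subset\mathfrak u(\Hil)$ be a real Lie algebra acting irreducibly, and let $\g_\sa=\R1+\ii\g$. The center of $\g$ consists of scalars. If $\g^1,\ldots,\g^s$ are the simple ideals, then $\Hil=\Hil^1\otimes\cdots\otimes\Hil^s$, where $\g^j$ acts irreducibly on $\Hil^j$ and trivially on the other factors. Each $X\in\g_\sa$ can be written
$$X=\tr X+\sum_jX^j,\qquad X^j\in\ii\g^j.$$
A partial sum of the $X^j$ is a conditional expectation of $X-\tr X$, so its $L^p$ norm is at most $\|X-\tr X\|_p$.

We call a simple ideal $\kk=\g^j$ a \emph{classical factor of size $d$} if, in some orthonormal basis of $\Hil^j\simeq\mathbb C^d$, it is $\mathfrak{su}(d)$, $\mathfrak{so}(d)$ or $\mathfrak{sp}(d/2)$. If $\g$ is the Lie algebra of a compact connected group $G$, we also call the normal subgroup $K=\exp\kk$ a classical factor of $G$. We write $\TT$ for the scalars of modulus one.

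Let $\tor$ be a maximal commutative subspace of $\ii[\g,\g]$. The roots are real linear forms on $\tor$. For a root $\alpha$, let $M_\alpha\in\tor$ be half the coroot, so that $\alpha(M_\alpha)=1$. A set $S$ of positive roots is \emph{strongly orthogonal} if no sum or difference of two of its elements is a root. The copies of $\mathfrak{su}(2)$ attached to the elements of $S$ then commute. Under these copies and $\tor$, the space $\Hil$ splits into orthogonal irreducible subspaces, which we call \emph{boxes}. A box has an orthonormal basis of weight vectors, indexed by the joint eigenvalues of the $M_\alpha$, and these fill a set
$$\prod_{\alpha\in S}\{-j_\alpha,-j_\alpha+1,\ldots,j_\alpha\},\qquad j_\alpha\in\{0,\tfrac12,1,\ldots\}.$$
Thus, for the normalized trace of a box, the $M_\alpha$ are independent, uniform and symmetric. When $S$ has one element, a box is called a \emph{string}.

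\section{The weights of an irreducible representation}
\subsection{Notations}
In this section $\g$ is irreducible and, unless otherwise stated, simple of rank $\ell$. Fix an invariant scalar product on $\ii\g$, with norm $|\cdot|$. There is $w>0$ such that $\|Z\|_2^2=w|Z|^2$ on $\ii\g$. Let $\mu\in\tor$ be a weight chosen at random according to the multiplicities. Its law is invariant under the Weyl group, and the spectral law of $Z\in\tor$ is the law of $\langle Z,\mu\rangle$. If $(H_a)$ is an orthonormal basis of $\ii\g$, $\lambda$ is the highest weight and $\rho$ is half the sum of the positive roots, then
\begin{equation}\label{eq:casimir}
\E|\mu|^2=\ell w,\qquad \sum_aH_a^2=w\dim\g=\langle\lambda,\lambda+2\rho\rangle.
\end{equation}

When $\ell\geq9$, the type of $\g$ is $A_{r-1}$, $B_r$, $C_r$ or $D_r$. We then use the usual coordinates: $\tor$ is $\R^r$, or the hyperplane of sum zero in type $A$, and the roots are among $\pm e_i\pm e_j$, $\pm e_i$, $\pm2e_i$. The coordinates $\mu_i$ are exchangeable and centered, and $\E\mu_1^2\leq w$.

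In type $A$ there is a constant $a$, with $|a|\leq\frac12$, such that all the $\nu_i=\mu_i+a$ are integers. In the other types we put $a=0$ and $\nu_i=\mu_i\in\frac12\mathbb Z$. An integer-valued variable of mean $a$ has variance at least $|a|-a^2$. So in all cases
\begin{equation}\label{eq:a}
a^2\leq w,\qquad |a|\leq2w.
\end{equation}

\subsection{Two inequalities}
\begin{lem}\label{lem:length}
For every integer $p\geq1$, we have $\E|\mu|^{2p}\leq C_p(\ell w)^p$.
\end{lem}
\begin{proof}
For $Z\in\tor$, the average of $\langle Z,\mu\rangle^2$ over the Weyl orbit of $\mu$ is $|Z|^2|\mu|^2/\ell$. Jensen's inequality gives
$$\tr Z^{2p}\geq\ell^{-p}\,|Z|^{2p}\,\E|\mu|^{2p}.$$
By conjugation this holds for all $Z\in\ii\g$. Take $Z=\sum_ag_aH_a$, with independent standard Gaussian $g_a$. Then $\E|Z|^{2p}\geq(\dim\g)^p$. The noncommutative Khintchine inequality \cite{Buchholz} states that $\E\tr Z^{2p}\leq C_p\tr(\sum_aH_a^2)^p$, and the right side is $C_p(w\dim\g)^p$.
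\end{proof}

\begin{lem}\label{lem:split}
Let $\ell\geq9$, let $b\geq2$ be an integer, and let $F\geq0$ be a function of $\nu_3,\ldots,\nu_r$. Then
$$\E[\nu_1^{2b}F]\leq\E[\nu_1^2F]+C_b\,\E[\nu_1^{2b-2}\nu_2^2F].$$
\end{lem}
\begin{proof}
It suffices to prove this on each string of the root $e_1-e_2$. There $F$ is constant, $\nu_1=s+k$ and $\nu_2=s-k$, where $s$ is constant and $k$ is uniform on $\{-j,\ldots,j\}$. Put $R=|s|+j$, so that $|\nu_1|\leq R$.

Suppose that $R\geq20$. We claim that $|\nu_1|$ and $|\nu_2|$ are both at least $R/40$ on at least half of the string. If $j\leq R/4$, they are at least $R/2$ everywhere. If $j>R/4$, the string has more than $R/2$ points, and at most $2(R/20+1)\leq R/5$ of them fail. The inequality follows with $C_b=2\cdot40^{2b}$.

There are finitely many pairs $(s,j)$ with $R<20$. Those for which $\nu_1\nu_2$ does not vanish identically are covered by enlarging $C_b$. For the others, $j=s=0$ or $j=|s|=\frac12$. Then $\nu_1\in\{0,1,-1\}$ and $\nu_1^{2b}=\nu_1^2$.
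\end{proof}

\subsection{The fourth moments}
In a defining representation of large rank, $\tor$ contains many elements with pairwise zero products: one takes disjoint sets of coordinates. The other representations stay away from this.

\begin{prop}\label{prop:gap}
There is an integer $\ell_0$ with the following property. Let $\g$ be simple and irreducible, of rank at least $\ell_0$, and not a classical factor. If $Z_1,\ldots,Z_9\in\tor$ satisfy $\tr(Z_kZ_l)=\delta_{kl}$, then $\tr(Z_k^2Z_l^2)\geq\frac1{16}$ for some $k\neq l$.
\end{prop}
\begin{proof}
We may assume $\ell\geq9$. Let us first check that
\begin{equation}\label{eq:rw}
rw\geq\tfrac32.
\end{equation}
For the highest weight $e_1+\cdots+e_j$, projected on $\tor$ in type $A$, formula \eqref{eq:casimir} gives for $rw$ the values
$$\frac{j(r-j)}{r-1},\qquad\frac{j(2r+1-j)}{2r+1},\qquad\frac{j(2r+2-j)}{2r+1},\qquad\frac{j(2r-j)}{2r-1}$$
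in types $A$, $B$, $C$, $D$. For the spin and half-spin weights, $rw=r/4$. So $rw\geq\frac34$ for the defining representation and its dual, and $rw\geq\frac32$ for the other fundamental representations. Since $\langle\lambda,\lambda+2\rho\rangle$ is superadditive on dominant weights, \eqref{eq:rw} follows.

By Weyl invariance there are constants $A$ and $B$ such that $\E\langle z,\mu\rangle^4=A\sum_iz_i^4+3B|z|^4$ on $\tor$. Polarizing, we get
\begin{equation}\label{eq:polar}
\E\langle z,\mu\rangle^2\langle z',\mu\rangle^2=A\sum_iz_i^2z_i'^2+B\big(|z|^2|z'|^2+2\langle z,z'\rangle^2\big).
\end{equation}
Put $m_4=\E\mu_1^4$ and $m_{22}=\E\mu_1^2\mu_2^2$. We have $\E(\mu_1-\mu_2)^2(\mu_3-\mu_4)^2=4B$ and $\E(\mu_1-\mu_2)^4=2A+12B$. Hence $0\leq4B\leq2A+12B\leq16m_4$, which gives
$$B\geq0,\qquad-4B\leq A\leq8m_4.$$
The vectors $z_k=\sqrt w\,Z_k$ are orthonormal in $\R^r$, so $\sum_kz_{k,i}^2\leq1$ for each $i$, and $\sum_{k\neq l}\sum_iz_{k,i}^2z_{l,i}^2\leq9$. Summing \eqref{eq:polar} over the $72$ ordered pairs, we obtain
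$$\sum_{k\neq l}\tr(Z_k^2Z_l^2)\geq\frac{72B-36B}{w^2}.$$
It is therefore enough to prove that $B/w^2\geq\frac18$ when $r$ is large.

Put $\xi=m_{22}/w^2$ and $\zeta=m_4/(rw^2)$. From $(\ell w)^2\leq\E|\mu|^4\leq rm_4+r^2m_{22}$ we get
\begin{equation}\label{eq:g1}
(1-1/r)^2\leq\xi+\zeta.
\end{equation}
Next, apply \eqref{eq:polar} to the projections $z,z'$ of $e_1,e_2$ on $\tor$. They satisfy $\sum_iz_i^2z_i'^2\leq2/r^2$ and $|z|^2|z'|^2+2\langle z,z'\rangle^2\leq1$. So $m_{22}\leq B+16m_4/r^2$, that is
\begin{equation}\label{eq:g2}
\xi\leq B/w^2+16\zeta/r.
\end{equation}
Finally, \eqref{eq:a} gives $\E\nu_1^2\leq w+4w^2$ and $\E\nu_1^2\nu_2^2\leq4m_{22}+12w^2$. Since $\mu_1^4\leq\frac54\nu_1^4+Ca^4$, Lemma \ref{lem:split} with $b=2$ yields $m_4\leq\frac54w+C(w^2+m_{22})$. With \eqref{eq:rw}, this becomes
\begin{equation}\label{eq:g3}
\zeta\leq\tfrac56+C(1+\xi)/r.
\end{equation}
If $B/w^2<\frac18$, then \eqref{eq:g2} and \eqref{eq:g3} give $\xi+\zeta\leq\frac{23}{24}+O(1/r)$. This contradicts \eqref{eq:g1} for large $r$.
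\end{proof}

\subsection{The higher moments}
The next estimate is needed only for groups.

\begin{prop}\label{prop:moments}
Let $\g$ be irreducible, not necessarily simple. Let $S$ be strongly orthogonal and let $L=\sum_{\alpha\in S}\theta_\alpha M_\alpha$, with $\theta_\alpha\in[-\pi,\pi]$. Then $\|L\|_p\leq C_p(1+\|L\|_2)$ for all $p<\infty$.
\end{prop}
\begin{proof}
With $\sigma=\|L\|_2$, we prove that for all integers $p\geq1$
\begin{equation}\label{eq:ros}
\tr L^{2p}\leq C_p(\sigma^2+\sigma^{2p}).
\end{equation}
The components $L^j$ are independent and centered. Rosenthal's inequality \cite{Rosenthal} gives
$$\tr L^{2p}\leq C_p\Big(\sigma^{2p}+\sum_j\tr(L^j)^{2p}\Big),$$
so we may assume that $\g$ is simple. If $\ell\leq2p+9$, Lemma \ref{lem:length} gives $\tr L^{2p}\leq|L|^{2p}\E|\mu|^{2p}\leq C_p\sigma^{2p}$. We now assume $\ell>2p+9$.

For $q\leq p$, exchangeability, Lemma \ref{lem:length} and the bound $\sum_i\nu_i^2\leq|\mu|^2+rw$ show that
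$$\E\nu_1^2\cdots\nu_q^2\leq\frac{\E(\sum_i\nu_i^2)^q}{r(r-1)\cdots(r-q+1)}\leq C_pw^q.$$
Let $b_1+\cdots+b_k=p$, with $b_i\geq1$. Apply Lemma \ref{lem:split} repeatedly, each time with an unused coordinate in the role of $\nu_2$. Each factor $\nu_i^{2b_i}$ is replaced by a product of between $1$ and $b_i$ squares of distinct coordinates. Hence
\begin{equation}\label{eq:mixed}
\E\,\nu_1^{2b_1}\cdots\nu_k^{2b_k}\leq C_p\prod_{i=1}^k(w+w^{b_i}).
\end{equation}

Let $c_i$ be the sum of the $\theta_\alpha^2$ over the roots $\alpha\in S$ whose $i$-th coordinate is not zero. There are at most two such roots, so $c_i\leq2\pi^2$. We have $M_\alpha=\alpha/|\alpha|^2$ and $\sigma^2=w\sum_\alpha\theta_\alpha^2/|\alpha|^2$. It follows that
$$w\sum_ic_i\leq8\sigma^2,\qquad\sum_{\alpha\in S}\theta_\alpha^2\langle M_\alpha,\mu\rangle^2\leq\sum_ic_i\nu_i^2.$$
The scalar Khintchine inequality, applied in each box, gives $\tr L^{2p}\leq C_p\E(\sum_ic_i\nu_i^2)^p$. Expand this power, and group the terms according to the partition of $\{1,\ldots,p\}$ defined by equal indices. By \eqref{eq:mixed}, a part of size $b$ contributes a factor at most
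$$(w+w^b)\sum_ic_i^b\leq C_p(\sigma^2+\sigma^{2b}).$$
This proves \eqref{eq:ros}.
\end{proof}

\section{Asymptotic freeness in a Lie algebra}
\subsection{The theorem}
\begin{thm}\label{thm:algebra}
For each $m$, let $\g_m\subset\mathfrak u(\Hil_m)$ be an irreducible Lie algebra and let $X_m,Y_m\in(\g_m)_\sa$. Assume that $(X_m,Y_m)$ converges in moments to a free pair $(x,y)$ of bounded self-adjoint operators, neither of which is scalar. Then, for $m$ large, $\g_m$ has a classical factor $\kk_m$, of size $d_m\to\infty$, such that the $L^2$ distances from $X_m$ and from $Y_m$ to $(\kk_m)_\sa$ tend to $0$.

In particular, if the $\g_m$ are simple and $N_m=\dim\Hil_m$, then for $m$ large $\g_m$ is unitarily equivalent to $\mathfrak{su}(N_m)$, $\mathfrak{so}(N_m)$ or $\mathfrak{sp}(N_m/2)$.
\end{thm}

\begin{rmq}
The other tensor factors cannot be excluded in general, since $X\otimes1$ and $Y\otimes1$ have the same moments as $X$ and $Y$. They are absent for large $m$ if the pairs have a uniform spectral gap, that is, if $\|A-\tr A\|_2\leq C(\|[X_m,A]\|_2+\|[Y_m,A]\|_2)$ for all $A$. Indeed, a traceless unitary acting on the other factors would violate this inequality.
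\end{rmq}

\subsection{The operator \texorpdfstring{$\ad x$}{ad x}}
Let $\mathcal M$ be the von Neumann algebra generated by $x$ and $y$. Let $x_-<x_+$ be the endpoints of the spectrum of $x$, and let $D=x_+-x_-$. The left and right multiplications by $x$ are commuting self-adjoint operators on $L^2(\mathcal M)$, and $\ad x$ is their difference. Let $\Sigma\subset[-D,D]$ be the support of the spectral measure of $\ad x$ at the vector $y^\circ=y-\tau(y)$. By freeness,
$$\tau\big(f(x)y^\circ g(x)y^\circ\big)=\|y^\circ\|_2^2\,\tau(f(x))\,\tau(g(x)).$$
So $\Sigma=\spec x-\spec x$. In particular $D\in\Sigma$, and
\begin{equation}\label{eq:growth}
\lim_{k\to\infty}\|(\ad x)^ky\|_2^{1/k}=D.
\end{equation}
Let $\mathcal L$ be the closure, in operator norm, of the complex Lie algebra generated by $x$ and $y$. It is stable under the adjoint.

\begin{lem}\label{lem:disjoint}
For every $q$, there are a self-adjoint $z\in\mathcal L$ and continuous real functions $f_1,\ldots,f_q$ such that the operators $z_k=f_k(z)$ belong to $\mathcal L$ and satisfy
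$$\tau(z_k)=0,\qquad\|z_k\|_2=1,\qquad z_kz_l=0\quad(k\neq l).$$
\end{lem}
\begin{proof}
For $0<\varepsilon\leq D/2$, let $P_\varepsilon$ and $Q_\varepsilon$ be the spectral projections of $x$ for $(x_+-\varepsilon,x_+]$ and $[x_-,x_-+\varepsilon)$. Let $P_0$ and $Q_0$ be those for $\{x_+\}$ and $\{x_-\}$. Put $P=P_{D/2}$, $Q=Q_{D/2}$ and $\mathcal J=\mathcal L\cap P\mathcal MQ$.

Since $PQ=0$, the product of two elements of $\mathcal J$ is zero. For $b,c\in\mathcal J$, it follows that
$$bc^*c+cc^*b=[[b,c^*],c]\in\mathcal J.$$
By induction, $c(c^*c)^k\in\mathcal J$ for all $k$. Let $z=c+c^*$. Then $z^{2k+1}$ is the sum of $c(c^*c)^k$ and its adjoint, so $f(z)\in\mathcal L$ for every odd continuous $f$. The law of $z$ is symmetric, because $2P-1$ conjugates $z$ to $-z$. It is thus enough to find $c\in\mathcal J$ such that $z$ has at least $q$ positive points in its spectrum. We then take odd functions $f_k$ with disjoint supports, and normalize them.

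If $f$ is smooth with compact support, write $f(s)=\int e^{\ii ts}\hat f(t)\,dt$. Then
$$f(\ad x)y=\int\hat f(t)\,e^{\ii tx}ye^{-\ii tx}\,dt\in\mathcal L.$$
If moreover $f$ is supported in $(D-\varepsilon,\infty)$, this element lies in $P_\varepsilon\mathcal MQ_\varepsilon$, hence in $\mathcal J$. We distinguish two cases.

\emph{The point $D$ is not isolated in $\Sigma$.} For each $\varepsilon$ we can choose $f$ supported in $(D-\varepsilon,D)$ such that $c'=f(\ad x)y\neq0$. As $f(D)=0$, we have $P_0c'Q_0=0$, and so
$$c'=(P_\varepsilon-P_0)c'+P_0c'(Q_\varepsilon-Q_0).$$
The support of $z'=c'+c'^*\neq0$ therefore has trace at most $2\tau(P_\varepsilon-P_0)+2\tau(Q_\varepsilon-Q_0)$, which tends to $0$ with $\varepsilon$.

We now argue by induction, starting from $c=0$. Suppose that the law of $z=c+c^*$ charges $k$ disjoint bounded open intervals of $(0,\infty)$. For all real $t$, the distribution functions of $z$ and $z+tz'$ differ by at most the trace of the support of $z'$. So if $\varepsilon$ is small, the law of $z+tz'$ charges the same intervals, whatever $t$ is. For $t$ large, the norm of $z+tz'$ lies beyond all of them, and it belongs to the spectrum by symmetry. Thus $c+tc'$ gives $k+1$ intervals.

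\emph{The point $D$ is isolated in $\Sigma$.} Choose $f$ equal to $1$ at $D$ and to $0$ on the rest of $\Sigma$. Then $c=P_0yQ_0$ is a non-zero element of $\mathcal J$. The operator
$$(c^*c)^k=Q_0\,y\,P_0\,y\,Q_0\cdots y\,Q_0$$
is an alternating product of $4k+1$ non-scalar letters. Write each letter as a scalar plus a centered element. By freeness, the product of all the centered elements is non-zero and orthogonal to every shorter alternating product. So the powers of $c^*c$ are linearly independent, and $c^*c$ has infinite spectrum. The same is true of $z$, since $z^2Q=c^*c$.
\end{proof}

\subsection{Reduction to one simple ideal}
For each $m$, split the simple ideals of $\g_m$ into two sets in any way. Write accordingly $X_m=\tr X_m+X_m'+X_m''$ and $Y_m=\tr Y_m+Y_m'+Y_m''$. We claim that
\begin{equation}\label{eq:dichotomy}
\min(\|X_m'\|_2,\|X_m''\|_2)\longrightarrow0.
\end{equation}

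All these matrices are bounded in every $L^p$. After passing to a subsequence, the spectral laws of $X_m'$ and $X_m''$ converge weakly and in moments. The convolution of the two limits is the law of $x-\tau(x)$. Their supports are therefore compact, with diameters $D'$ and $D''$ such that $D'+D''=D$.

Let $s$ be the midpoint between the endpoints of the first support. H\"older's inequality gives
$$\|(\ad X_m')^kY_m'\|_2\leq2^k\|X_m'-s\|_{4k}^k\|Y_m'\|_4,$$
and the upper limit of the right side is at most $D'^k\|y^\circ\|_4$. The same holds for the second set. For $k\geq1$ we have $(\ad X_m)^kY_m=(\ad X_m')^kY_m'+(\ad X_m'')^kY_m''$, hence
$$\|(\ad x)^ky\|_2\leq(D'^k+D''^k)\|y^\circ\|_4.$$
By \eqref{eq:growth}, $D\leq\max(D',D'')$. So $D'$ or $D''$ is zero, which proves \eqref{eq:dichotomy}.

The numbers $\|X_m^j\|_2^2$ add up to the variance of $X_m$, which has a positive limit. If they were all less than a third of their sum, they could be split into two sets, each with at least a third of the sum. So for $m$ large one of them is at least a third of the sum. Applying \eqref{eq:dichotomy} to this ideal $\kk_m$ against all the others, we see that the $L^2$ distance from $X_m$ to $(\kk_m)_\sa$ tends to $0$.

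Exchanging $x$ and $y$ gives an ideal with the same property for $Y_m$. For $m$ large it is the same ideal, since otherwise $x$ and $y$ would commute, contrary to \eqref{eq:growth}. We replace $X_m$ and $Y_m$ by their projections on $(\kk_m)_\sa$, and $\Hil_m$ by the corresponding tensor factor. The limit moments do not change, so we may assume from now on that $\g_m$ is simple.

\subsection{End of the proof}
Fix $q\geq9$ and take $z,z_1,\ldots,z_q$ from Lemma \ref{lem:disjoint}. These operators are norm limits of Lie polynomials in $x$ and $y$. Evaluate these polynomials at $(X_m,Y_m)$ and take Hermitian parts. A diagonal argument gives $Z_m,Z_{1,m},\ldots,Z_{q,m}\in(\g_m)_\sa$ which converge jointly in moments to $z,z_1,\ldots,z_q$.

Choose $\tor_m$ containing $Z_m-\tr Z_m$, and let $\Pi_m$ be the average over the conjugations by $\exp(\ii\tor_m)$. This map is a contraction of each $L^p$, it fixes the polynomials in $Z_m$, and it sends $(\g_m)_\sa$ into $\R1+\tor_m$. Let $g$ be a polynomial with $|g-f_k|\leq\varepsilon$ on the spectrum of $z$. For even $p$,
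$$\limsup_m\|\Pi_mZ_{k,m}-Z_{k,m}\|_p\leq2\lim_m\|Z_{k,m}-g(Z_m)\|_p\leq2\varepsilon.$$
We may therefore replace $Z_{k,m}$ by $\Pi_mZ_{k,m}-\tr Z_{k,m}$, which lies in $\tor_m$.

The Gram matrix of these $q$ elements tends to the identity. So the rank of $\g_m$ is at least $q$ for $m$ large, and since $q$ is arbitrary, it tends to infinity. Orthonormalizing the elements does not change their limit moments, and then
$$\tr(Z_{k,m}^2Z_{l,m}^2)\longrightarrow\tau(z_k^2z_l^2)=0\qquad(k\neq l).$$
By Proposition \ref{prop:gap}, $\g_m$ is a classical factor for $m$ large. Its size tends to infinity with its rank. This proves Theorem \ref{thm:algebra}.\qed

\begin{rmq}
Freeness was used only to determine $\Sigma$, and in the second case of Lemma \ref{lem:disjoint}. So the theorem also holds for every bounded non-scalar pair such that $D$ is a non-isolated point of $\Sigma$, and such that the same is true with $x$ and $y$ exchanged. This condition involves only the two spectra and the correlation functions $\tau(e^{\ii tx}ye^{-\ii tx}y)$ and $\tau(e^{\ii ty}xe^{-\ii ty}x)$.
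\end{rmq}

\section{Asymptotic freeness in a connected group}
\subsection{The theorem}
\begin{thm}\label{thm:group}
For each $m$, let $G_m\subset U(\Hil_m)$ be a compact connected irreducible group and let $U_m,V_m\in G_m$. Assume that $(U_m,V_m)$ converges in moments to a free pair $(u,v)$ of non-scalar unitaries, each of which has its spectrum in an open half-circle. Then, for $m$ large, $G_m$ has a classical factor $K_m$, of size $d_m\to\infty$, such that the $L^2$ distances from $U_m$ and from $V_m$ to $\TT K_m$ tend to $0$.
\end{thm}

\begin{rmq}
The theorem is false for closed half-circles. Take in $SO(3)$ two half-turns whose axes make an angle incommensurable with $\pi$. They generate $\mathbb Z_2*\mathbb Z_2$. In the irreducible representation of dimension $2m+1$, the normalized character tends to $0$ at every rotation other than the identity. The two half-turns therefore converge to a free pair of unitaries with spectrum $\{1,-1\}$.
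\end{rmq}

The principal logarithm of an element of $G_m$ need not lie in the Lie algebra $\g_m$. We will show that it does so asymptotically, up to a scalar. Fix $0<\delta<\pi/2$, the arc $I=\{e^{\ii t}:|t|\leq\delta\}$, and a Lipschitz function $\psi:\TT\to[-\delta,\delta]$ such that $\psi(e^{\ii t})=t$ for $|t|\leq\delta$. Constants may now depend on $\psi$.

\begin{prop}\label{prop:log}
Let $G_m$ be compact, connected and irreducible, and let $U_m\in\TT G_m$. Assume that the proportion $\eta_m$ of eigenvalues of $U_m$ outside $I$ tends to $0$. Then there are $X_m\in(\g_m)_\sa$ such that $\|X_m-\psi(U_m)\|_p\to0$ for all $p<\infty$.
\end{prop}

The next three subsections prove this proposition. We drop the index $m$, and choose $\tor$ such that $U\in\TT\exp(\ii\tor)$. Conjugation by $U$ acts on the root space of a positive root $\alpha$ by a scalar $e^{\ii\theta_\alpha}$, with $\theta_\alpha\in(-\pi,\pi]$. For a strongly orthogonal set $S$, put
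$$L_S=\sum_{\alpha\in S}\theta_\alpha M_\alpha.$$

\subsection{The operator \texorpdfstring{$\mathcal E_S$}{E(S)}}
Let $\mathcal E_S$ be the average over the conjugations by the copies of $SU(2)$ attached to $S$. It is an orthogonal projection of $L^2$. It replaces a function of the weights by its mean on each box.

On a box, $U=e^{\ii(\gamma+L_S)}$ for some real constant $\gamma$. Consider the Lipschitz function $F(t)=t-\psi(e^{\ii t})$. On the box we have $F(\gamma+L_S)=\gamma+L_S-\psi(U)$, and the centered part of this variable is $L_S-(1-\mathcal E_S)\psi(U)$.

Suppose that $e^{\ii t},e^{\ii t'}\in I$ and $|t-t'|\leq\pi$. Then $F(t)-F(t')$ lies in $2\pi\mathbb Z$ and has modulus at most $\pi+2\delta<2\pi$, so it is zero. Call a point of the box \emph{bad} if the eigenvalue of $U$ at this point is outside $I$. Between two points that are neighbors in the direction $\alpha$, the increment of $F(\gamma+L_S)$ is thus at most $C|\theta_\alpha|$, and it is zero unless one of the two points is bad.

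For a function $f$ on $\{-j,\ldots,j\}$ with the uniform law, the Cauchy--Schwarz inequality gives $\Var f\leq j\sum_k(f(k+1)-f(k))^2$. Also, $j(2j+1)$ is at most six times the variance $j(j+1)/3$ of this law. On a product space, the variance is at most the sum of the mean variances in each coordinate. We obtain, on each box,
$$\Var F(\gamma+L_S)\leq C\sum_{\alpha\in S}\theta_\alpha^2\Var(M_\alpha)\,\mathbb P(\text{bad})=C\Var(L_S)\,\mathbb P(\text{bad}).$$
We average over the boxes, and use the Cauchy--Schwarz inequality and Proposition \ref{prop:moments}:
$$\|L_S-(1-\mathcal E_S)\psi(U)\|_2^2\leq C\|L_S\|_4^2\sqrt\eta\leq C(1+\|L_S\|_2)^2\sqrt\eta.$$
Since $\|(1-\mathcal E_S)\psi(U)\|_2\leq\delta$, this bounds $\|L_S\|_2$ as soon as $\eta$ is small. Hence, for $m$ large and uniformly in $S$,
\begin{equation}\label{eq:local}
\|L_S\|_p\leq C_p,\qquad\|L_S-(1-\mathcal E_S)\psi(U)\|_2\leq C\eta^{1/4}.
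\end{equation}

\subsection{The operator \texorpdfstring{$\mathcal T$}{T}}
Let $h_j$ be the Coxeter number of the simple ideal $\g^j$, that is, its number of roots divided by its rank. Join two of its positive roots when their sum or difference is a root. The degrees of this graph are less than $C_0h_j$, for an absolute integer $C_0$. Indeed, in the classical types two joined roots share a coordinate or are both short roots of $B_r$, and there are only five other types. A greedy coloring then splits the positive roots of $\g^j$ into $C_0h_j$ strongly orthogonal sets, some of which may be empty.

Choose one of these sets uniformly at random for each $j$, and let $S$ be their union. We write $\mathbf E$ for the expectation over $S$, and put $\mathcal T=\mathbf E\,\mathcal E_S$. This operator preserves Hermitian matrices and contracts both the $L^2$ norm and the operator norm.

For $Z\in\tor$ we have $(1-\mathcal E_S)Z=\sum_{\alpha\in S}\alpha(Z)M_\alpha$. The map $Z\mapsto\alpha(Z)M_\alpha$ is an orthogonal projection of rank one. The sum of these projections over the positive roots of $\g^j$ commutes with the Weyl group, so, by comparing traces, it is $h_j/2$ times the identity of $\tor\cap\ii\g^j$. With $\kappa=1/(2C_0)$, this gives
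\begin{equation}\label{eq:eigen}
\mathcal TZ=(1-\kappa)Z\qquad(Z\in\tor).
\end{equation}

We also claim that every $U\in\TT\exp(\ii\tor)$, whatever its spectrum, satisfies
\begin{equation}\label{eq:poincare}
\|U-\tr U\|_2^2\leq24\,C_0\,\mathbf E\|L_S\|_2^2.
\end{equation}
Equip each $\ii\g^j$ with its Killing form, define $w_j$ by $\|Z\|_2^2=w_j|Z|^2$, and let $(H_a)$ be the union of orthonormal bases of these spaces. For the Killing metric, a compact semisimple group has Ricci curvature $\frac14$. By Lichnerowicz's theorem \cite{Lichnerowicz}, the non-zero eigenvalues of its Laplacian, which are the Casimir values of its non-trivial irreducible representations, are at least $\frac14$. We apply this to the action by conjugation on the matrices, whose fixed points are the scalars:
$$\|U-\tr U\|_2^2\leq4\sum_a\|UH_aU^*-H_a\|_2^2\leq8\sum_jw_j\sum_{\alpha>0\text{ in }\g^j}\theta_\alpha^2.$$
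For the Killing form, the sum of $|\alpha|^2$ over all the roots of $\g^j$ equals its rank. The ratio of two squared lengths is at most $3$, so $|\alpha|^2\leq3/h_j$ and
$$w_j=|\alpha|^2\|M_\alpha\|_2^2\leq3\|M_\alpha\|_2^2/h_j.$$
Now $\|L_S\|_2^2=\sum_{\alpha\in S}\theta_\alpha^2\|M_\alpha\|_2^2$, and $\alpha$ belongs to $S$ with probability $1/(C_0h_j)$. This proves \eqref{eq:poincare}.

\subsection{The logarithm}
Define
$$L=\kappa^{-1}\,\mathbf EL_S\in\tor,\qquad R=\psi(U)-L.$$
By \eqref{eq:local}, both are bounded in every $L^p$. It remains to prove that $\|R-\tr R\|_2\to0$, because $X=L+\tr R$ will then have the required property.

By \eqref{eq:local} and \eqref{eq:eigen}, $(1-\mathcal T)R=\mathbf E[(1-\mathcal E_S)\psi(U)-L_S]$ tends to $0$ in $L^2$. Hence
\begin{equation}\label{eq:invariant}
\mathbf E\|(1-\mathcal E_S)R\|_2^2=\tr\big(R\,(1-\mathcal T)R\big)\longrightarrow0.
\end{equation}
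For each $k$ we also have
$$R-\mathcal T^k\psi(U)=(R-\mathcal T^kR)-(1-\kappa)^kL,$$
and $\mathcal T^k\psi(U)$ has operator norm at most $\delta$. Letting $m$ and then $k$ go to infinity, we see that the $L^2$ distance from $R$ to the Hermitian matrices of norm at most $\delta$ tends to $0$. Fix $\delta<\delta'<\pi/2$. By the Hoffman--Wielandt inequality, the proportion of eigenvalues of $R$ outside $[-\delta',\delta']$ tends to $0$.

Put $U'=Ue^{-\ii L}\in\TT\exp(\ii\tor)$. Define $I'$ and $\psi'$ from $\delta'$, and $L'_S$ from $U'$, as before. The matrices $U$, $U'$ and $R$ are simultaneously diagonal, and $U'=e^{\ii R}$ wherever the eigenvalue of $U$ lies in $I$. So on a subspace whose relative dimension tends to $1$, the spectrum of $U'$ lies in $I'$ and $\psi'(U')=R$. As $R$ is bounded in $L^4$, it follows that $\|\psi'(U')-R\|_2\to0$.

We can now apply \eqref{eq:local} to $U'$ and $\psi'$. Together with \eqref{eq:invariant}, it gives $\mathbf E\|L'_S\|_2^2\to0$. By \eqref{eq:poincare}, the variance of $U'$ tends to $0$. Since $\psi'$ is Lipschitz, so does the variance of $\psi'(U')$, and therefore that of $R$. This proves Proposition \ref{prop:log}.\qed

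\subsection{End of the proof}
After multiplying $U_m$ and $V_m$ by fixed scalars, we can choose $\delta<\pi/2$ such that the spectra of $u$ and $v$ lie in the interior of $I$. Proposition \ref{prop:log} gives $X_m,Y_m\in(\g_m)_\sa$ which converge in moments to $(\psi(u),\psi(v))$. This pair is free, bounded and non-scalar.

Theorem \ref{thm:algebra} provides the classical factors $\kk_m$, and matrices $X_m'\in(\kk_m)_\sa$ with $\|X_m-X_m'\|_2\to0$. Then $e^{\ii X_m'}\in\TT K_m$, and
$$\|U_m-e^{\ii X_m'}\|_2\leq\|U_m-e^{\ii\psi(U_m)}\|_2+\|\psi(U_m)-X_m'\|_2\longrightarrow0.$$
The same holds for $V_m$. This proves Theorem \ref{thm:group}.\qed

\section{The groups that lead to the quantum L\'evy process}
We now drop irreducibility. Let $G$ be a compact connected group of unitary matrices, let $E$ be an irreducible subspace, and let $A_1,\ldots,A_k\in G$. We say that $E$ is \emph{$\varepsilon$-classical} for $A_1,\ldots,A_k$ if the image of $G$ in $U(E)$ has a classical factor $K$ of size at least $1/\varepsilon$, such that each $A_i|_E$ is within distance $\varepsilon$ of $\TT K$ for the normalized $L^2$ norm of $E$.

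\begin{thm}\label{thm:process}
Fix $n\geq1$, and let $m$ run through an infinite set of integers. Let $G_m\subset U(nm)$ be compact connected groups, and let $(U_m(t))_{t\geq0}$ be stochastic processes with values in $G_m$ which converge block-wise to $\qU$. Fix an orthogonal decomposition of $\mathbb C^{nm}$ into irreducible subspaces for $G_m$. Then, for all $\varepsilon>0$ and all times $t_1,\ldots,t_k$, the total dimension of the components that are $\varepsilon$-classical for $U_m(t_1),\ldots,U_m(t_k)$, divided by $nm$, tends to $1$ in probability.

In particular, if the $G_m$ are irreducible and $[\g_m,\g_m]$ is simple, then for $m$ large the derived group of $G_m$ is conjugate to $SU(nm)$, $SO(nm)$ or $Sp(nm/2)$.
\end{thm}
\begin{proof}
Choose times $0=s_0<\cdots<s_q$, with $q\geq2$, which include the $t_i$ and are so close that each $u_i=\qU_{s_{i-1}}^{-1}\qU_{s_i}$ has its spectrum in an open half-circle. Put $A_i=U_m(s_{i-1})^{-1}U_m(s_i)$. By Section \ref{sec:process}, the tuple $A$ converges in moments to $u=(u_1,\ldots,u_q)$. The $u_i$ are free and without atoms, so they generate a free group factor $\mathcal M$.

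Choose a component $E$ with probability $\dim E/(nm)$, independently of the process, and let $\tr_E$ be its normalized trace. Let $P$ be a $*$-polynomial with $\tau(P(u))=0$. A vector of $L^2(\mathcal M)$ which is orthogonal to all commutators is central, hence scalar. So for each $\eta>0$ there is a sum $Q$ of commutators of $*$-polynomials such that $\|P(u)-Q(u)\|_2\leq\eta$. Since $\tr_EQ(A)=0$,
$$\limsup_m\E|\tr_EP(A)|^2\leq\lim_m\E\tr|P(A)-Q(A)|^2\leq\eta^2.$$
Thus each moment of $A|_E$ converges in probability to the corresponding moment of $u$. Likewise, $U_m(0)|_E-1$ tends to $0$ in $L^2$, in probability.

Suppose that, along a subsequence, $E$ fails to be $\varepsilon$-classical with a probability bounded from below. We can then select, for each large $m$ in this subsequence, one outcome and one component for which it fails, in such a way that $A|_E$ converges in moments to $u$ and $\|U_m(0)|_E-1\|_2\to0$.

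Apply Theorem \ref{thm:group} to each pair $(A_1|_E,A_i|_E)$ with $i\geq2$. For $m$ large, the classical factor $K_m$ that we obtain does not depend on $i$. Otherwise $A_1|_E$ would be close to two matrices acting on different tensor factors, hence close to a scalar. So all the $A_i|_E$ are at a distance $o(1)$ from the group $\TT K_m$, and so are the products $U_m(t_i)|_E$. This contradicts our selection.

In the last assertion there is only one component and one simple ideal, which must then be a classical factor of size $nm$.
\end{proof}

\begin{rmq}
A process with continuous paths which starts at the identity stays in the identity component. So Theorem \ref{thm:process} applies, through this component, to the Brownian motions on every compact matrix group, with any drift and any covariance, degenerate or not.
\end{rmq}

\section*{Conclusion}
By \cite{Ulrich15,Ulrich22}, each of the three classical series leads to the quantum L\'evy process $\qU$. Theorem \ref{thm:process} shows that, among compact connected groups, this list is complete up to direct sums and to negligible subspaces and tensor factors. The limit does not remember whether the entries were real, complex or quaternionic, but it does remember that the group was a classical one in its defining representation.

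Two cases are not covered by our arguments. The boundedness of the limit in Theorem \ref{thm:algebra} is used to produce elements of square zero, and we do not know whether it is necessary. We have also said nothing about processes that jump between the components of a disconnected group, for which the logarithms of Proposition \ref{prop:log} are not available.

\end{document}
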